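# An Exact Step-Size Threshold for iLSTD with Uniform Feature Selection on Irreducible, Noisy Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how large the step sizes of Incremental Least-Squares Temporal Difference Learning (iLSTD) can be when one uniformly chosen feature is updated per transition. We consider finite ergodic chains with $n\ge2$ independent features, an irreducible TD matrix, and nonzero noise at the TD fixed point. Each such problem has a threshold $h_1>0$. Nonsummable step sizes with upper limit below $h_1$ give convergence with probability 1. Step sizes with lower limit above $h_1$ give unbounded iterates with probability 1. The threshold is that of first-moment stability for a random matrix product, and it can exceed the mean-square threshold of that product by a factor of $n/4$. Unless the diagonal entries of the TD matrix all lie in some set $\{a,2a\}$, there is an interval of constant step sizes, beginning at $h_1$, on which iLSTD is within $O(1/t)$ of LSTD in probability while almost every run is unbounded.

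## 1 Introduction

This paper gives a lower bound, with a matching convergence theorem, for the algorithm iLSTD(λ) of [1]. Zinkevich [2] proves convergence when the step sizes $\eta_t$, applied to the averaged linear system, are nonsummable and decay polynomially. Under Assumption 1 below, we show that no decay is needed, and we find for each problem the level at which convergence ends. That level is where a random update ceases to be a contraction in expectation in any norm. In general it is neither the mean-square stability threshold nor the point where convergence in probability fails.

The heuristic reason is as follows. Each transition moves the LSTD solution by about $1/t$. An unlucky run of feature selections magnifies this displacement $t$ times with probability about $t^{-\kappa}$, where $\kappa$ is the order of the moment that the updates preserve. These probabilities are summable exactly when $\kappa>1$.

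Such power laws go back to Kesten [3] (see also [4]), and are known for constant-step stochastic optimization [5]. Those results describe stationary distributions. Recent almost sure results for stochastic approximation [6] use vanishing steps, and the constant-step analyses of TD and linear stochastic approximation in [7, 8] concern mean-square error.

The closest work we know is that of Berkolaiko and Rodkina [9], on the positive scalar recursion $X_{t+1}=M_tX_t+S_t$ with i.i.d. multipliers. They prove convergence to zero when $\mathbf E M_t^\kappa<1$ and $\sum S_t^\kappa<\infty$. They also construct examples with lower limit zero and upper limit infinity, and conjecture that summability at the critical exponent is necessary. Our convergence proof ends with a supermartingale step like theirs. Our lower bound applies to every problem in its class. It must handle matrices that do not commute and may be singular, coefficients that drift, and displacements that can cancel. It uses the extremal norms of Protasov [10].

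## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_n$ for the standard basis. A matrix $A$, not necessarily symmetric, is *positive definite* if $x\cdot Ax>0$ for $x\neq0$. It is *irreducible* if the directed graph of its nonzero entries is strongly connected.

Let $s_1,s_2,\dots$ be the Markov chain of a fixed policy, with rewards $r_t=r(s_t,s_{t+1})$ and features $\phi_t=\phi(s_t)\in\mathbf R^n$. Fix $\gamma\in[0,1)$ and $\lambda\in[0,1]$. With $z_0=0$ and $z_t=\gamma\lambda z_{t-1}+\phi_t$, define:

$$A_t=\frac1t\sum_{i\le t}z_i(\phi_i-\gamma\phi_{i+1})^\top,\qquad b_t=\frac1t\sum_{i\le t}z_ir_i. \tag{1}$$

The LSTD estimate is $\hat\theta_t=A_t^{-1}b_t$, or $0$ if $A_t$ is singular. From a fixed $\theta_1$, iLSTD(λ) computes:

$$\theta_{t+1}=\theta_t+\eta_t\,e_{k_t}e_{k_t}^\top(b_t-A_t\theta_t). \tag{2}$$

The selections $k_t$ are uniform on $\{1,\dots,n\}$ and independent of each other and of the chain. The step sizes $\eta_t\ge0$ are deterministic. In the notation of [2], $\eta_t=t\alpha=n\beta_t$.

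The TD error is $\delta_t(\theta)=r_t+(\gamma\phi_{t+1}-\phi_t)\cdot\theta$. For the stationary chain, extended to negative times, let $\tilde z_t=\sum_{j\ge0}(\gamma\lambda)^j\phi_{t-j}$. The *TD matrix* is $A=\mathbf E[\tilde z_t(\phi_t-\gamma\phi_{t+1})^\top]$, and $b=\mathbf E[\tilde z_tr_t]$. Under items 1 and 2 of Assumption 1, $A$ is positive definite [11]. The TD fixed point is $\theta^*=A^{-1}b$.

We use the Robbins–Siegmund Theorem [12] in the following form. If nonnegative adapted sequences satisfy $\mathbf E[V_{t+1}\mid F_t]\le V_t-a_t+a'_t$ and $\sum a'_t<\infty$, then with probability 1, $V_t$ converges and $\sum a_t<\infty$.

## 3 Theoretical Results

In this section, we identify the threshold, prove that it governs iLSTD, and give examples.

**Assumption 1** *The problem satisfies:*

1. *the chain is finite, irreducible and aperiodic,*
2. *$n\ge2$ and the vectors $\phi(s)$ span $\mathbf R^n$,*
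3. *$A$ is irreducible, and*
4. *for the stationary chain, $\tilde z_t\delta_t(\theta^*)\neq0$ with positive probability.*

For $h>0$, let $B_k(h)=I-he_ke_k^\top A$. Write $\mathbf E_k$ for the average over $k\in\{1,\dots,n\}$. For $p>0$, the *$p$-radius* is:

$$\rho_p(h)=\lim_{j\to\infty}\big(\mathbf E\|B_{k_j}(h)\cdots B_{k_1}(h)\|^p\big)^{1/(pj)}. \tag{3}$$

By submultiplicativity, the limit exists and equals the infimum over $j$. So $\rho_p(h)$ is upper semicontinuous in $h$. It is also nondecreasing in $p$.

By Lemma 9, the $B_k(h)$ have no common invariant subspace other than $\{0\}$ and $\mathbf R^n$. That lemma also gives a continuous function $N$, positive away from $0$ and with $N(ax)=|a|N(x)$, such that:

$$\mathbf E_k N(B_k(h)x)^p=\rho_p(h)^pN(x)^p\quad\text{for all }x. \tag{4}$$

We call $N$ *$p$-extremal at $h$*. If $p\ge1$ it is a norm, and if $p<1$ then $N^p$ is subadditive. For $p=2$ we take $N^2$ to be a quadratic form.

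We first study these frozen matrices.

**Theorem 1** *Given Assumption 1, for each $p\in\{1,2\}$ there is a unique $h_p>0$ with $\rho_p(h_p)=1$. We have $\rho_p(h)<1$ for $h<h_p$ and $\rho_p(h)>1$ for $h>h_p$, so $h_2\le h_1$. Moreover, if $\rho_p(h)=\rho_q(h)=1$ for some $0<p<q$, then $h=h_1=h_2$ and $hA_{kk}\in\{1,2\}$ for every $k$.*

**Proof:** For $p\ge1$, Equation 4 and Minkowski's inequality show that $\rho_p$ is continuous in $h$. Also:

$$\mathbf E_k\|B_k(h)x\|^2=\|x\|^2-\tfrac{2h}{n}\,x\cdot Ax+\tfrac{h^2}{n}\|Ax\|^2,\qquad \mathbf E_k\|B_k(h)x\|\ge\tfrac hn\|Ax\|-\|x\|.$$

So $\rho_1\le\rho_2<1$ for small $h$, and $\rho_2\ge\rho_1>1$ for large $h$. The first two claims follow once we show that each radius equals 1 only once.

Suppose $\rho_2(h)=1$, and let $N$ be 2-extremal at $h$. For $x\ne0$, the function $g\mapsto\mathbf E_kN(B_k(g)x)^2$ is a strictly convex quadratic that equals $N(x)^2$ at $g=0$ and $g=h$. By compactness of the sphere, $\rho_2(g)<1$ for $0<g<h$.

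Now suppose $\rho_1(h)=\rho_1(\sigma h)=1$ with $0<\sigma<1$. Write $B_k=B_k(h)$ and $B_k'=B_k(\sigma h)=(1-\sigma)I+\sigma B_k$. Let $N$ and $N'$ be 1-extremal at $h$ and $\sigma h$. Scale them so that $N\ge N'$ and $Z=\{x\neq0:N(x)=N'(x)\}$ is nonempty. For $x\in Z$:

$$N'(x)=\mathbf E_kN'(B_k'x)\le\mathbf E_kN(B_k'x)\le(1-\sigma)N(x)+\sigma\mathbf E_kN(B_kx)=N(x). \tag{5}$$

Both inequalities are therefore equalities for each $k$. In particular, $B_k'x\in Z$.

Let $G(x)$ be the nonempty convex set of linear functionals $\ell\le N$ with $\ell(x)=N(x)$. For $x\in Z$, equality in the second inequality of Equation 5 gives $G(B_k'x)\subseteq G(x)$. Thus $G(B_k'x)$ is the intersection of $G(x)$ with an affine hyperplane. It either equals $G(x)$ or has smaller dimension.

Choose $x\in Z$ minimizing $\dim G(x)$, and take $\ell\in G(x)$. Then $\ell=N=N'$ on the whole orbit of $x$ under the $B_k'$. Averaging over products of length $j$, with $M=I-\sigma hA/n$, gives:

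$$\ell(M^jx)=N'(x)>0\quad\text{for all }j\ge0.$$

By the Cayley–Hamilton Theorem, the characteristic polynomial of $M$ vanishes at 1. This is impossible, because $A$ is invertible.

For the last claim, let $N$ and $Q$ be $p$-extremal and $q$-extremal at $h$. Scale them so that $Q\ge N$ and $Z=\{x\ne0:Q(x)=N(x)\}$ is nonempty. For $x\in Z$:

$$N(x)=\big(\mathbf E_kN(B_kx)^p\big)^{1/p}\le\big(\mathbf E_kQ(B_kx)^p\big)^{1/p}\le\big(\mathbf E_kQ(B_kx)^q\big)^{1/q}=Q(x).$$

Equality forces $Q(B_kx)=Q(x)$ and $B_kx\in Z$ for every $k$. The span of $Z$ is invariant, so it is $\mathbf R^n$. Hence the norms of all products of the $B_k$ are bounded above and away from zero. Every radius therefore equals 1, and $h=h_1=h_2$.

We may now repeat this argument with $p=1$ and $q=2$. Given $k$, choose $x\in Z$ with $w=h(Ax)_k\neq0$. The points

$$x,\qquad B_kx=x-we_k,\qquad B_k^2x=x-(2-hA_{kk})we_k$$

lie on one line and on one ellipsoid. So the third equals one of the first two, and $hA_{kk}\in\{1,2\}$. ■

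Thus $h<h_1$ exactly when some norm satisfies $\mathbf E_kN(B_k(h)x)<N(x)$ for all $x\neq0$. Also, $h_2<h_1$ unless the diagonal entries of $A$ all lie in some set $\{a,2a\}$. We now state the main result.

**Theorem 2** *Given Assumption 1, for every $\theta_1$:*

1. *If $\limsup\eta_t<h_1$ and $\sum\eta_t=\infty$, then $\theta_t\to\theta^*$ with probability 1.*
2. *If $\liminf\eta_t>h_1$, then $\limsup\|\theta_t\|=\infty$ with probability 1. When $h_2<h_1$, it is enough that $\eta_t\ge h_1$ for all large $t$.*

**Proof:** Let $\Delta_t=\hat\theta_{t+1}-\hat\theta_t$. By Lemma 8, for almost every trajectory of the chain there are $K,c>0$ such that, for large $t$:

$$\|A_t-A\|+\|\hat\theta_t-\theta^*\|\le Kt^{-1/4},\qquad\|\Delta_t\|\le K/t, \tag{6}$$

and such that:

$$J=\{t:\|\Delta_t\|\ge c/t\}\quad\text{satisfies}\quad\sum_{t\in J}1/t=\infty. \tag{7}$$

We fix such a trajectory, so that only the selections are random. Write $\mathbf E_t$ for expectation given $k_1,\dots,k_{t-1}$. The positive constants $K$ and $c$ may change from line to line. They, and the meaning of "large $t$", never depend on the selections.

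Let $Y_t=\theta_t-\hat\theta_t$ and $B_{t,k}=I-\eta_te_ke_k^\top A_t$. For large $t$:

$$Y_{t+1}=B_{t,k_t}Y_t-\Delta_t. \tag{8}$$

*Part 1.* Choose $h$ with $\limsup\eta_t<h<h_1$, and let $\sigma_t=\eta_t/h$. Let $N$ be 1-extremal at $h$, and choose $p>1$ with $n^{p-1}\rho_1(h)<1$. Since $N(B_k(h)x)\le nN(x)$:

$$\mathbf E_kN(B_k(h)x)^p\le n^{p-1}\rho_1(h)N(x)^p.$$

For large $t$, this remains a strict contraction when $A$ is replaced by $A_t$. Taking a convex combination with the identity, there are $c\in(0,1)$ and a large $T$ such that, for $t\ge T$, we have $\sigma_t\le1$ and:

$$\big(\mathbf E_kN(B_{t,k}x)^p\big)^{1/p}\le(1-c\sigma_t)N(x). \tag{9}$$

Since the steps may be small or irregular, we compare $\theta_t$ with a smoothed version of $\hat\theta_t$. Define $w_T=\hat\theta_T$, $g_t=\hat\theta_t-w_t$ and $w_{t+1}=w_t+\sigma_tg_t$. Because $\hat\theta_t\to\theta^*$ and $\sum\sigma_t=\infty$, we have $w_t\to\theta^*$. The difference $x_t=\theta_t-w_t$ satisfies:

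$$x_{t+1}=B_{t,k_t}x_t+\sigma_t(he_{k_t}e_{k_t}^\top A_t-I)g_t.$$

Equation 9, Minkowski's inequality and convexity of the $p$th power give:

$$\mathbf E_tN(x_{t+1})^p\le(1-c\sigma_t)N(x_t)^p+K\sigma_t\|g_t\|^p. \tag{10}$$

We claim that $\sum\sigma_t\|g_t\|^p<\infty$. Since $g_{t+1}=(1-\sigma_t)g_t+\Delta_t$:

$$g_t=\sum_{T\le i<t}\pi_{i,t}\Delta_i,\qquad\pi_{i,t}=\prod_{i<l<t}(1-\sigma_l).$$

Let $g_t^{(j)}$ be the part of this sum with $2^j\le i<2^{j+1}$. The weights lie in $[0,1]$ and are nondecreasing in $i$. Summation by parts and the first bound in Equation 6 give $\|g_t^{(j)}\|\le K2^{-j/4}$.

By telescoping, $\sum_{t>i}\sigma_t\pi_{i,t}\le1$. So the second bound in Equation 6 gives $\sum_t\sigma_t\|g_t^{(j)}\|\le K$. Together, these yield:

$$\sum_t\sigma_t\|g_t^{(j)}\|^p\le K2^{-j(p-1)/4}.$$

The $p$th roots of these bounds are summable in $j$, and Minkowski's inequality proves the claim.

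By the Robbins–Siegmund Theorem and Equation 10, $N(x_t)^p$ converges and $\sum\sigma_tN(x_t)^p<\infty$. Hence $x_t\to0$, which proves Part 1.

*Part 2.* We need two lemmas. The first shows that the displacements $\Delta_t$ cannot cancel the growth along every sequence of selections.

**Lemma 3** *Suppose $\rho_q(h)>1$ for some $q\ge1$, and $\eta_t\ge h$ for large $t$. Then there are $c>0$ and $\omega>1$ such that, for all large $t$, all $m\ge2$ and every value of $Y_t$, some choice of $k_t,\dots,k_{t+m-1}$ gives:*

$$\|Y_{t+m}\|\ge c\,\omega^m(\|Y_t\|+\|\Delta_t\|). \tag{11}$$

**Proof:** Let $Q$ be $q$-extremal at $h$, and fix $1<\omega<\rho_q(h)$. For large $t$ and every $x$, some $k$ satisfies $Q(x-he_ke_k^\top A_tx)\ge\omega Q(x)$. The left side is convex in $h$ and equals $Q(x)$ at $h=0$. So $Q(B_{t,k}x)\ge\omega Q(x)$ as well.

Let $D_j$ be the $Q$-diameter of the set of values of $Y_{t+j}$ reachable from $Y_t$. When the same selection is applied to two points, the displacement cancels in their difference. Therefore $D_{j+1}\ge\omega D_j$.

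Along any one path, let $v_i=\eta_iA_iY_i$. The successors of $Y_i$ are the points $Y_i-(v_i)_ke_k-\Delta_i$. Since $n\ge2$, their Euclidean diameter is at least $\|v_i\|/\sqrt n$. Hence $\|v_t\|+\|v_{t+1}\|\le KD_2$.

We also have $\|Y_i\|\le K\|v_i\|$ and $\|\Delta_t\|\le\|Y_t\|+\|v_t\|+\|Y_{t+1}\|$. So $\|Y_t\|+\|\Delta_t\|\le KD_2$. Finally, some reachable point has $Q(Y_{t+m})\ge D_m/2\ge\omega^{m-2}D_2/2$. ■

The second lemma turns possible growth into almost sure growth. It allows a small negative drift, which is needed at the threshold itself.

**Lemma 4** *Let $u_t\ge0$ be a function of $k_1,\dots,k_{t-1}$. Suppose there are $a\in(0,1)$, $K,c>0$ and $\omega>1$ such that, for all large $t$:*

1. *$\mathbf E_tu_{t+1}\ge u_t-\epsilon_t(u_t)$, where $\epsilon_t(u)=K(1+u^a+t^{a-1}u)$, and*
2. *for each $m\ge2$, some choice of $k_t,\dots,k_{t+m-1}$ gives $u_{t+m}\ge c\,\omega^m(u_t+\mathbf 1_{t\in J})$.*

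*Then $\limsup u_t/t=\infty$ with probability 1.*

**Proof:** Fix $L\ge1$ and $a'\in(a,1)$. The function $\psi(u)=u-u^{a'}$ is convex on $[0,\infty)$, and $0<\psi'(u)<1$ for $u\ge1$. For $u\ge1$ and $v\ge0$:

$$\psi(v)\ge\psi(u)+\psi'(u)(v-u)+c_0u^{a'}\mathbf 1_{v\ge2u},\qquad c_0=1+a'-2^{a'}>0. \tag{12}$$

Indeed, the gap between $\psi$ and its tangent at $u$ equals $c_0u^{a'}$ at $v=2u$, and increases after that point.

Choose $m\ge2$ with $c\,\omega^m\ge2$. Let $U\ge1$ be a large constant, and suppose that $u=u_t$ lies in $[U,Lt]$. Then $\epsilon_t(u)\le K(2+L)u^a$.

The function $f(v)=v-\epsilon_t(v)$ is convex. For large $t$ and $U$, it is increasing on $[U/2,\infty)$, and $m\epsilon_t(u)\le u/2$. Since $\epsilon_{t+j}\le\epsilon_t$, Jensen's inequality gives $\mathbf E_tu_{t+j+1}\ge f(\mathbf E_tu_{t+j})$. By induction, $\mathbf E_tu_{t+j}\ge u-j\epsilon_t(u)$ for $j\le m$.

With conditional probability at least $n^{-m}$, we have $u_{t+m}\ge2u$. So Equation 12 gives:

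$$\mathbf E_t\psi(u_{t+m})\ge\psi(u)-mK(2+L)u^a+c_0n^{-m}u^{a'}\ge\psi(u)+mL+1, \tag{13}$$

provided $U$ is large enough. We now fix such a $U$, and choose $m'\ge m$ with $c\,\omega^{m'}\ge2U$.

Define $\Psi=\max(\psi-\psi(U),0)$ and $W_t=\Psi(u_t)/t$. Then $\Psi$ vanishes on $[0,U]$, and $W_t\le u_t/t$. At a large time $t$ with $u_t\le Lt$, there are three cases.

- If $u_t\ge U$, we advance $m$ steps. Equation 13 and $W_t\le L$ give $\mathbf E_tW_{t+m}\ge W_t+1/(t+m)$.
- If $u_t<U$ and $t\in J$, we advance $m'$ steps. Here $W_t=0$ and $\mathbf E_tW_{t+m'}\ge n^{-m'}\Psi(2U)/(t+m')$.
- If $u_t<U$ and $t\notin J$, we advance one step. Here $W_{t+1}\ge0=W_t$.

In the first two cases, the expected gain is at least $c_1/t$ for a constant $c_1\in(0,1]$. This remains true for the bounded process $\bar W_t=\min(W_t,n^{m'}(L+1))$. If no outcome of the block is truncated, nothing changes. If one is, that outcome alone contributes at least $L+1\ge W_t+1$ to the expectation.

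Start at a large time $T$, advance by these rules, and stop at the first block endpoint with $u_t>Lt$. Sampled at block endpoints and stopped, $\bar W$ is a bounded submartingale. So the sum of its conditional expected gains is finite with probability 1.

If we never stop, every $t\in J$ with $t\ge T$ lies in a block of one of the first two kinds. Blocks have length at most $m'$, so the sum of the gains is at least $(c_1/m')\sum_{t\in J,\,t\ge T}1/t$. This is infinite by Equation 7. Hence we stop with probability 1, and $L$ was arbitrary. ■

We return to Part 2 of Theorem 2. Under either hypothesis, there is an $h$ with $h\ge h_1$ and $h>h_2$ such that $\eta_t\ge h$ for large $t$. Let $N$ be 1-extremal at $h_1$, and set $u_t=tN(Y_t)$. Lemma 3 with $q=2$ gives the second condition of Lemma 4.

For the first condition, take $N(x)=1$ and consider the convex function:

$$f(\eta)=\mathbf E_kN(x-\eta e_ke_k^\top A_tx).$$

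We have $f(0)=1$ and $f(h_1)\ge1-Kt^{-1/4}$. So $f(\eta)\ge1-Kt^{-1/4}\eta/h_1$ for $\eta\ge h_1$. Since $A_t^{-1}$ is bounded, we also have $f(\eta)\ge c\eta-1$, which is at least 1 when $\eta\ge2/c$. Therefore $f(\eta)\ge1-Kt^{-1/4}$ uniformly over $\eta\ge h_1$. By Equations 6 and 8:

$$\mathbf E_tu_{t+1}\ge(1-Kt^{-1/4})u_t-K.$$

Lemma 4 applies with $a=3/4$, and $Y_t$ is unbounded. Since $\hat\theta_t$ converges, $\theta_t$ is unbounded. ■

Theorem 2 leaves open schedules that keep crossing $h_1$ or approach it from below, and the boundary case when $h_1=h_2$. For constant steps, the same method gives the exact polynomial order of the largest deviations from LSTD.

**Theorem 5** *Given Assumption 1, let $\eta_t=h>0$ for all $t$, and let $p>0$.*

1. *If $\rho_p(h)<1$, then $t^{1-1/p}(\theta_t-\hat\theta_t)\to0$ with probability 1, and $t(\theta_t-\hat\theta_t)$ is bounded in probability.*
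2. *If $\rho_p(h)\ge1$, and it is not the case that $h=h_1=h_2$, then $\limsup t^{1-1/p}\|\theta_t-\hat\theta_t\|=\infty$ with probability 1.*

**Proof:** Fix a trajectory as before, and let $X_t=tY_t$. Equations 6 and 8 give:

$$X_{t+1}=B_{k_t}(h)X_t+\xi_t,\qquad\|\xi_t\|\le K(1+t^{-1/4}\|X_t\|).$$

Let $N$ be $p$-extremal at $h$, and set $u_t=N(X_t)^p$ and $\nu=\min(p,1)$. Note that $u_t/t=N(t^{1-1/p}Y_t)^p$. By subadditivity if $p\le1$, and by the mean value theorem if $p>1$:

$$|N(x+\xi)^p-N(x)^p|\le K\|\xi\|^\nu(\|x\|+\|\xi\|)^{p-\nu}.$$

With $a=\max(1-\nu/p,\,1-\nu/4)$, it follows that:

$$\big|u_{t+1}-N(B_{k_t}(h)X_t)^p\big|\le K(1+u_t^a+t^{a-1}u_t). \tag{14}$$

For Part 1, choose $\chi>1$ such that $\zeta=(n^{\chi-1}\rho_p(h)^p)^{1/\chi}<1$. Since $N(B_k(h)x)^p\le nN(x)^p$, we have $\mathbf E_kN(B_k(h)x)^{p\chi}\le\zeta^\chi N(x)^{p\chi}$. For large $t$, the right side of Equation 14 is at most $\frac{1-\zeta}2u_t+K$. So:

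$$(\mathbf Eu_{t+1}^\chi)^{1/\chi}\le\tfrac{1+\zeta}2(\mathbf Eu_t^\chi)^{1/\chi}+K.$$

Thus $\sup_t\mathbf Eu_t^\chi<\infty$. Then $\sum_t\mathbf E(u_t/t)^\chi<\infty$, so $u_t/t\to0$ with probability 1. The moment bound also shows that $X_t$ is bounded in probability given the trajectory. Dominated convergence removes the conditioning.

For Part 2, Equations 4 and 14 give the first condition of Lemma 4. Let $q=p+1$. Then $\rho_q(h)>1$, since otherwise $\rho_p(h)=\rho_q(h)=1$ and Theorem 1 would give $h=h_1=h_2$. Lemma 3 now gives the second condition, with $\omega^p$ in place of $\omega$. ■

**Corollary 6** *Given Assumption 1, suppose that the diagonal entries of $A$ do not all lie in a set $\{a,2a\}$. Then $h_2<h_1$, and there is an $h_0>h_1$ such that, for constant steps $\eta_t=h>0$:*

1. *If $h<h_2$, then $\sqrt t(\theta_t-\hat\theta_t)\to0$ with probability 1.*
2. *If $h_2\le h<h_1$, then with probability 1, $\theta_t\to\theta^*$ but $\sqrt t(\theta_t-\hat\theta_t)$ is unbounded.*
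3. *If $h_1\le h\le h_0$, then $\theta_t$ is unbounded with probability 1.*

*In all three cases, $t(\theta_t-\hat\theta_t)$ is bounded in probability.*

**Proof:** Theorem 1 gives $h_2<h_1$ and $\rho_{1/2}(h_1)<1$. By upper semicontinuity, $\rho_{1/2}<1$ on some interval $[h_1,h_0]$. Apply Theorem 5 with $p=2$, $1$ and $1/2$. ■

In the third case, $\sqrt t(\theta_t-\theta^*)$ has the same limiting distribution as it does for LSTD, although almost no run converges.

We end with three examples. The first has an explicit threshold, at which no update of the limiting system overshoots its own equation (that is, $hA_{kk}\le1$). The other two show that the gaps between the regimes can be large.

**Theorem 7** *There are problems with $\lambda=0$ that satisfy Assumption 1 and have the following properties.*

1. *With six states, two features and $\gamma=0.9$: $A=\begin{pmatrix}1&1\\-1&1/2\end{pmatrix}$ and $h_1=1$. For $\eta_t=1$, iLSTD converges in probability and is unbounded with probability 1.*
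2. *For any $D\ge1$, with two features and $\eta_t=1$: $t(\theta_t-\hat\theta_t)$ is bounded in probability, but $\limsup t^{-D}\|\theta_t\|=\infty$ with probability 1.*
3. *For any $n\ge2$, with $n$ features: $h_1>1$ and $h_2<4/n$.*

**Proof:** In each example, all rewards are 1, and the feature vectors are nonzero with mean zero. So $\theta^*=0$, $\delta_t(\theta^*)=1$, and item 4 of Assumption 1 holds.

*Part 1.* On a cycle of six states, stay with probability $\tau$ and otherwise advance by one. The features $(\cos(j\pi/3),\sin(j\pi/3))$ have TD matrix:

$$\begin{pmatrix}d&-d'\\d'&d\end{pmatrix},\qquad d=\frac{2-\gamma(1+\tau)}4,\quad d'=\frac{\sqrt3\,\gamma(1-\tau)}4.$$

For $\gamma=0.9$, the ratio $(d'/d)^2$ is $243/121>2$ at $\tau=0$ and is $0$ at $\tau=1$. Choose $\tau\in(0,1)$ so that it equals 2. Multiplying the two features by $d^{-1/2}$ and $-(2d)^{-1/2}$ gives the stated $A$.

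At $h=1$, we have $B_1(x,y)=(-y,y)$ and $B_2(x,y)=(x,x+y/2)$. Define the norm:

$$N(x,y)=\sum_{j\ge0}2^{-j}\,|2x+2^{-j}(y-2x)|.$$

Summing a geometric series gives $N(B_1(x,y))=2|y|$. Shifting the index gives $N(B_2(x,y))=2N(x,y)-2|y|$. Their average is $N(x,y)$, so $\rho_1(1)=1$ and $h_1=1$. Since $A_{22}=1/2$, Theorem 1 gives $h_2<1$ and $\rho_{1/2}(1)<1$. Now apply Theorem 5 with $p=1$ and $p=1/2$.

*Part 2.* Every symmetric positive definite $A$ is a TD matrix. To see this, draw states independently and uniformly from $2n$ states with features $\pm\sqrt nA^{1/2}e_i$. Take:

$$A=\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix},\qquad a^2=2^{D+1}.$$

At $h=1$, direct multiplication gives $B_1B_2B_1=0$. A random product of length $3j$ is therefore nonzero with probability at most $(7/8)^j$. Hence $\rho_p(1)<1$ for small $p$.

On the other hand, $B_2$ has the eigenvalue $-a^2$, so $\rho_p(1)^p\ge a^{2p}/2$. This gives $\rho_p(1)\ge1$ for $p=1/(D+1)$. Since $A_{22}>2$, the exceptional case of Theorem 5 does not occur, and both claims follow.

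*Part 3.* Take $A=vv^\top+\epsilon I$, where $v=(1,\dots,1,\sqrt n)$ and $\epsilon>0$ is small. The constants below do not depend on $\epsilon$. Given $x$, let $w=v\cdot x$, and let $y$ be the projection of $x$ onto $v^\perp$. Applying $B_k(1)$ changes these to:

$$w'=(1-v_k^2)w-\epsilon v_kx_k,\qquad y'=(1-\epsilon/n)y+\xi_k,$$

where $\mathbf E_k\xi_k=0$ and $\|\xi_k\|\le K(|w|+\epsilon\|y\|)$.

Choose $p\in(1,2]$ with $\mathbf E_k|1-v_k^2|^p=(n-1)^p/n<1$. For small $\epsilon$:

$$\mathbf E_k|w'|^p\le(1-c)|w|^p+K\epsilon^p\|y\|^p.$$

The gradient of $\|\cdot\|^p$ is Hölder continuous with exponent $p-1$. A first-order expansion, together with $\mathbf E_k\xi_k=0$, gives:

$$\mathbf E_k\|y'\|^p\le(1-\epsilon/n)\|y\|^p+K_1(|w|^p+\epsilon^p\|y\|^p).$$

The expectation of $\|y\|^p+(2K_1/c)|w|^p$ therefore falls by at least $(\epsilon/n-K\epsilon^p)\|y\|^p+K_1|w|^p$. For small $\epsilon$, this is a strict contraction. Thus $\rho_1(1)\le\rho_p(1)<1$, and $h_1>1$.

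Finally, $\rho_2(h)^2$ is the spectral radius of the map $P\mapsto\mathbf E_kB_k(h)^\top PB_k(h)$ on symmetric matrices, so it is continuous in $\epsilon$. At $\epsilon=0$ and $h=4/n$, the matrix $vv^\top$ is an eigenvector with eigenvalue:

$$\frac{(n-1)(1-4/n)^2+9}{n}>1.$$

Hence $h_2<4/n$ for small $\epsilon$. ■

## References

[1] A. Geramifard, M. Bowling, M. Zinkevich and R. S. Sutton. iLSTD: Eligibility traces and convergence analysis. *Advances in Neural Information Processing Systems 19*, 441–448, 2006.

[2] M. Zinkevich. *The Theoretical Foundation for Incremental Least-Squares Temporal Difference Learning*. Technical report, University of Alberta, 2006.

[3] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 1973.

[4] Y. Guivarc'h and É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. arXiv:1204.6004.

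[5] L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. arXiv:2006.06293.

[6] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen and S. T. Maguluri. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580.

[7] C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: Constant step-size and iterate averaging. arXiv:1709.04073.

[8] B. Hu and U. A. Syed. Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. arXiv:1906.06781.

[9] G. Berkolaiko and A. Rodkina. Almost sure convergence of solutions to non-homogeneous stochastic difference equation. arXiv:math/0508371.

[10] V. Yu. Protasov. Extremal $L_p$-norms of linear operators and self-similar functions. *Linear Algebra and its Applications* 428, 2008.

[11] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42, 1997.

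[12] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.

**Lemma 8** *Given Assumption 1, Equations 6 and 7 hold for almost every trajectory.*

**Proof:** The stationary distribution gives every state positive probability, so it is enough to treat the stationary chain. The difference $z_t-\tilde z_t$ decays geometrically. Replacing $z_t$ by $\tilde z_t$ therefore changes $A_t$ and $b_t$ by $O(1/t)$.

The summands are then bounded and stationary. Their covariances decay geometrically, as one sees by truncating the later trace at half the lag and using geometric mixing of the chain. So the averages have variance $O(1/t)$.

By Chebyshev's inequality, an error larger than $t^{-1/4}$ has probability $O(t^{-1/2})$, which is summable along $t=j^4$. Between consecutive fourth powers, an average of bounded terms moves by $O(t^{-1/4})$. The Borel–Cantelli Lemma and the invertibility of $A$ give the first bound in Equation 6.

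For large $t$, Equation 1 gives:

$$\Delta_t=\frac1{t+1}A_{t+1}^{-1}z_{t+1}\delta_{t+1}(\hat\theta_t).$$

Hence $t\Delta_t-A^{-1}\tilde z_{t+1}\delta_{t+1}(\theta^*)\to0$, which gives the second bound. By item 4 of Assumption 1 and the ergodic theorem, $J$ has positive lower density when $c$ is small enough. This implies Equation 7. ■

The last lemma is due to Protasov [10] for $p\ge1$, and related eigenfunctions for invertible matrices appear in [4]. We include a proof that covers all $p>0$.

**Lemma 9** *Let $A$ be invertible and irreducible, and let $h,p>0$. The $B_k(h)$ have no common invariant subspace other than $\{0\}$ and $\mathbf R^n$. There is a continuous $N$, positive away from $0$, with $N(ax)=|a|N(x)$ and $N^{\min(p,1)}$ subadditive, that satisfies Equation 4. For $p=2$, $N^2$ can be taken to be a quadratic form.*

**Proof:** Suppose an invariant subspace contains $x\ne0$, and choose $k$ with $(Ax)_k\neq0$. The subspace contains $x-B_kx$, and hence $e_k$. Likewise it contains $e_j$ whenever $A_{jk}\ne0$. By irreducibility, it is $\mathbf R^n$.

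Let $\nu=\min(p,1)$, and consider the convex cone of nonnegative subadditive functions $f$ with $f(ax)=|a|^\nu f(x)$. Those with $\sum_if(e_i)=1$ satisfy $|f(x)-f(y)|\le\|x-y\|^\nu$. They form a convex set that is compact for uniform convergence on the unit ball. The continuous map

$$(Sf)(x)=\big(\mathbf E_kf(B_kx)^{p/\nu}\big)^{\nu/p}$$

preserves the cone, by Minkowski's inequality. Schauder's fixed point theorem, applied to the normalization of $f+Sf$, gives a nonzero $f$ with $Sf=\mu f$ for some $\mu\ge0$.

The zero set of $f$ is a proper invariant subspace, so it is $\{0\}$. Let $N=f^{1/\nu}$. For any matrix $\Pi$, $\|\Pi\|^p$ is within constant factors of $\sum_iN(\Pi e_i)^p$. Iterating $Sf=\mu f$ therefore shows that $\mu^{1/\nu}=\rho_p(h)$.

For $p=2$, apply the same argument to the map $P\mapsto\mathbf E_kB_k^\top PB_k$ on symmetric positive semidefinite matrices, normalized by trace. ■
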